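\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Size}{\mathrm{Size}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newenvironment{proofof}[1]
 {\par\bigskip\noindent\textbf{Proof of #1}\par\nopagebreak\smallskip}
 {\hfill$\blacksquare$\par}

\begin{document}

\title{The Number of Size Formulas for Markov Equivalence Classes\\
of Directed Acyclic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The size of the Markov equivalence class represented by a chordal graph is
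given by a formula in the number of dominating vertices. The formula depends on
the rest of the graph, called its core graph. He and Yu listed these formulas
for core graphs with up to five missing edges. In this paper, we determine how
long such a list must be in general. We show that the core graphs with at most
$k$ missing edges have $(\rho+o(1))^k$ distinct size formulas, where
$\rho=1.3247\ldots$ is the real root of $\rho^3=\rho+1$, although the number of
these graphs is superexponential in $k$. We also show that the core graphs with
at most $p$ vertices have $2^{(1/8+o(1))p^2}$ distinct size formulas, about the
square root of the number of graphs. For the lower bounds, we construct core
graphs whose size formulas store a whole binary matrix. For the upper bounds,
we count the possible inclusions among the separators of a chordal graph. The
results give, to first order, the number of bits of a core graph that must be
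kept in order to recover its size formula.
\end{abstract}

\noindent\textbf{Keywords:} Directed acyclic graph; Markov equivalence class;
Size formula; Core graph; Asymptotic enumeration

\section{Introduction}

Directed acyclic graphs (DAGs) that encode the same conditional independencies
form a Markov equivalence class. The size of the class is the number of causal
structures that remain possible once these independencies are known. It is used
to choose interventions \citep{he2008}, and it governs the cost of estimating
causal effects by going through the class \citep{maathuis2009}.

Counting a class reduces to the case in which it is represented by an
undirected chordal graph \citep{andersson1997,gillispie2002}. \citet{he2015}
count such a class by partitioning it according to the root of the DAG. Faster
methods are given by \citet{talvitie2019}, \citet{ghassami2019} and
\citet{ganian2020}, and the Clique-Picking algorithm of
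\citet{wienobst2021,wienobst2023} runs in polynomial time. The size of any one
class is therefore easy to compute.

A formula treats many classes at once. \citet{he2015} give five formulas that
involve only the number of vertices, and \citet{engel2026} give such a formula
for $d$-trees. \citet{he2016} obtain a formula for every chordal graph. They
remove the dominating vertices, call the remaining graph $\cK$ the core graph,
and show that with $m$ dominating vertices the size $f(\cK,m)$ is $m!$ times a
polynomial in $m$. Thus one finite table covers all graphs with at most $k$
missing edges, whatever their number of vertices. Their table for $k=5$ has 16
core graphs and 15 distinct formulas. This suggests that nearly every core
graph needs a formula of its own. On the other hand, they show that all trees
on $p$ vertices share one formula. How far the table can be extended, and how
far it can be shortened, both depend on the number of distinct formulas. To our
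knowledge, this number has not been estimated before.

In this paper, we determine its growth rate. The number of formulas is
$(\rho+o(1))^k$ for at most $k$ missing edges, where $\rho=1.3247\ldots$ is the
plastic number, and it is $2^{(1/8+o(1))p^2}$ for at most $p$ vertices. We first
show that a size formula depends only on the \emph{profile} of the core graph,
whose main part is the inclusion order of the separators. Then we bound the
number of profiles. The enumeration of partial orders by \citet{kleitman1975}
would give only $(\sqrt2+o(1))^k$ and $2^{(1/4+o(1))p^2}$ here. To reach the
correct constants, we count inclusion orders together with the cost of
representing them by sets. Finally, we construct split graphs that attain both
bounds, using coin-weighing matrices to carry the adjacencies of a graph into
the coefficients of its formula.

Section~\ref{sec:pre} recalls size formulas and clique trees.
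Section~\ref{sec:main} states the main theorem and presents the upper bounds
and the construction. Section~\ref{sec:cons} draws consequences for size
counting, and Section~\ref{sec:end} concludes. The known combinatorial results
that we use, and all proofs, are in the Appendix.

\section{Markov Equivalence Class and Size Formulas}\label{sec:pre}

A \emph{v-structure} of a DAG is an induced subgraph $u\to v\leftarrow w$. Two
DAGs are Markov equivalent exactly when their skeletons and their v-structures
coincide \citep{verma1990}. An undirected graph is \emph{chordal} if it has no
induced cycle of length at least four. A chordal graph $\cG$ represents the
class of its acyclic orientations without v-structures. We call them
\emph{moral orientations} and denote their number by $\Size(\cG)$; the null
graph has size one. The size of any Markov equivalence class is the product of
these numbers over the chain components of its essential graph
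\citep{andersson1997,gillispie2002}.

A moral orientation has exactly one source in each connected component, since a
shortest path between two sources would contain a v-structure. A vertex set is
\emph{ancestral} in a DAG if no edge enters it from outside.

A \emph{missing edge} is a pair of nonadjacent vertices. A vertex is
\emph{dominating} if it lies in no missing edge. Following \citet{he2016}, a
\emph{core graph} is a chordal graph $\cK$, possibly disconnected, that has no
dominating vertex. We leave out the null graph. Let $\cK^{m+}$ be $\cK$ with
$m$ dominating vertices added. The \emph{size formula} of $\cK$ is the function
\[
 f(\cK,m)=\Size(\cK^{m+}),\qquad m=0,1,2,\ldots
\]
Two size formulas are \emph{distinct} if they differ as functions of $m$.

Every non-null chordal graph has a \emph{clique tree}
\citep[see][]{blair1993}. This is a tree $T$ whose nodes $t$ correspond to the
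maximal cliques $C_t$, such that the nodes containing any given vertex form a
subtree. The \emph{separator} of a tree edge $e=st$ is $S_e=C_s\cap C_t$. The
vertex sets on the two sides of $e$ meet in $S_e$, and each edge of the graph
lies within one side. The number of nodes is at most the number of vertices,
and the number of connected components is one more than the number of empty
separators. We reserve the word ``node'' for clique trees. Logarithms are to
base two, and $[n]=\{1,\ldots,n\}$.

\section{The number of size formulas}\label{sec:main}

Let $\Psi(k)$ be the number of distinct size formulas of core graphs with at
most $k$ missing edges. Let $\Phi(p)$ be the corresponding number for core
graphs with at most $p$ vertices. A graph is \emph{split} if its vertices can
be partitioned into a clique and an independent set. Split graphs are chordal.

\begin{theorem}\label{thm:main}
Let $\rho=1.3247\ldots$ be the real root of $\rho^3=\rho+1$. As $k$ and $p$
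tend to infinity,
\[
 \Psi(k)=\rho^{(1+o(1))k}
 \qquad\text{and}\qquad
 \Phi(p)=2^{(1/8+o(1))p^2}.
\]
Split core graphs alone give at least $\rho^{\,k-O(k/\sqrt{\log k})}$ and
$2^{\,p^2/8-O(p^2/\sqrt{\log p})}$ distinct formulas, respectively.
\end{theorem}

In Section~\ref{sec:profile}, we reduce the upper bounds to a question about
families of sets, which we answer in Section~\ref{sec:upper}. In
Section~\ref{sec:lower}, we give the construction for the lower bounds.

\subsection{Profile of a core graph}\label{sec:profile}

\begin{definition}[Profile]
The profile of a chordal graph with clique tree $T$ consists of the tree $T$,
the numbers $|C_t|$ and $|S_e|$ for all nodes $t$ and edges $e$, and the set of
pairs $(e,e')$ with $S_e\subseteq S_{e'}$.
\end{definition}

The profile does not say which vertices lie in a clique, or how many vertices
two incomparable separators share. The next proposition shows that this
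information is not needed. Its proof is a variant of the decomposition behind
Clique-Picking \citep{wienobst2021}.

\begin{proposition}\label{prop:profile}
Chordal graphs with the same profile have the same size formula.
\end{proposition}

The \emph{inclusion pattern} of a tuple $(D_1,\ldots,D_r)$ of finite sets is
the relation $\{(x,y):D_y\subseteq D_x\}$ on $[r]$. We call the indices
$x\in[r]$ \emph{rows} and the elements of the sets \emph{points}. Let $I(\ell)$
and $J(k)$ be the numbers of inclusion patterns of tuples, of any length $r$,
that satisfy
\[
 r+\Bigl|\bigcup_x D_x\Bigr|\le \ell
 \qquad\text{and}\qquad
 \frac{r^2}{2}+\sum_x|D_x|\le k,
\]
respectively. To see where these conditions come from, take a split graph with
$r$ independent vertices, and let $D_x$ be the set of clique vertices not
adjacent to the $x$th of them. The graph has at least $r+|\bigcup_x D_x|$
vertices and exactly $\binom r2+\sum_x|D_x|$ missing edges. General chordal
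graphs behave in the same way, up to terms of lower order.

\begin{lemma}\label{lem:reduce}
We have $\Phi(p)\le 2^{O(p^{3/2}\log p)}\,I(p)$ and
$\Psi(k)\le 2^{O(k^{3/4}\log k)}\,J\bigl(k+O(k^{3/4})\bigr)$.
\end{lemma}

\subsection{Upper bounds based on inclusion patterns}\label{sec:upper}

Economical representations of a given partial order by sets are well studied;
see \citet{bastide2025} for recent results. Here we need the number of orders
that have an economical representation. We first divide the tuples into a small
number of groups. Within a group, the set $D_x$ varies only inside a
\emph{window} $Y_x$, and the inclusions that vary form a triangle-free graph.

\begin{lemma}\label{lem:groups}
Let $\eps>0$, let $\ell$ be sufficiently large, and let $r+n\le\ell$. The
$r$-tuples of subsets of $[n]$ can be partitioned into at most $2^{\eps\ell^2}$
groups as follows. Each group has an acyclic digraph $\Gamma$ on $[r]$ with
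triangle-free skeleton, and sets $Y_x,F_x\subseteq[n]$ for $x\in[r]$, such that
\begin{enumerate}
\item every tuple in the group has $D_x\setminus Y_x=F_x$ for all $x$;
\item if $x\to y$ is not an arc of $\Gamma$, then all tuples in the group agree
on whether $D_y\subseteq D_x$;
\item if $x\to y$ is an arc of $\Gamma$, then $Y_x\cap Y_y=\emptyset$;
\item $\sum_x\max_{y:\,x\to y}|Y_y|\le\sum_x|F_x|+\eps\ell^2$, where an empty
maximum is zero.
\end{enumerate}
\end{lemma}

By the third property, neighboring rows compete for points, and this limits
$I(\ell)$. By the fourth, a large window at one row forces large sets at its
in-neighbors, and this limits $J(k)$.

\begin{theorem}\label{thm:patterns}
We have $I(\ell)\le 2^{(1/8+o(1))\ell^2}$ and $J(k)\le\rho^{(1+o(1))k}$.
\end{theorem}

The second bound is the harder one. We encode the patterns of a group in two
ways, both based on a maximum matching between the window of a row and its
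out-neighbors, and we bound a weighted average of the two code lengths.

\subsection{Core graphs with distinct formulas}\label{sec:lower}

Consider a split graph with clique $X$. For a vertex $v$ of the independent
set, let $N_v\subseteq X$ be its set of neighbors and let $D_v=X\setminus N_v$.
Put $w(i)=i\cdot i!$, and define recursively
\begin{equation}\label{eq:mu}
 \mu(v)=|D_v|!+\sum_{v':\,D_{v'}\subsetneq D_v}
 w\bigl(|D_v|-|D_{v'}|\bigr)\,\mu(v'),
\end{equation}
where $v'$ ranges over the independent set.

\begin{proposition}[Split graphs]\label{prop:split}
For a split graph $\cK$ with clique $X$, we have
\begin{equation}\label{eq:split}
 f(\cK,m)=(m+|X|)!+\sum_{v\notin X} w(m+|N_v|)\,\mu(v).
\end{equation}
\end{proposition}

For example, let $X=\{1,2,3\}$ and take two independent vertices with
neighborhoods $\{1,2\}$ and $\{3\}$. Equation~\eqref{eq:split} gives
$(m+3)!+w(m+2)+2w(m+1)=(m+1)(m+4)(2m+3)\,m!$, which is entry~8 in Table~2 of
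\citet{he2016}.

It is easy to store a binary matrix $B$ in the inclusions among the sets $D_v$.
Column $j$ gets the set $\{x_j\}$, and row $i$ gets the set
$\{x_j:B_{ij}=1\}$. However, by Equation~\eqref{eq:split}, the size formula of
this graph depends only on the dimensions and row sums of $B$. To attain the
constants in Theorem~\ref{thm:main}, we must make all of $B$ visible in the
formula while adding only a vanishing fraction of new vertices.

We first compress $B$ from both sides. The next lemma uses the random
coin-weighing argument of \citet{erdos1963} twice. Weighings are combined in a
similar way by \citet{grebinski2000} to reconstruct graphs.

\begin{lemma}\label{lem:weigh}
For large $n$, there are an integer $h=\Theta(n/\sqrt{\log n})$ and matrices
$U,W\in\{0,1\}^{h\times n}$ such that every $B\in\{0,1\}^{n\times n}$ is
determined by the integer matrix $UBW^{\top}$.
\end{lemma}

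Fix such $h,U,W$, and integers $1\le a,b\le n$ and $0\le q\le a$. Keep only the
first $b$ columns of $U$ and the first $a$ columns of $W$. Padding with zeros
shows that $UBW^\top$ determines every $B\in\{0,1\}^{b\times a}$. For each such
$B$ with all row sums equal to $q$, we define a split graph $\cK_B$. Its clique
$X$ is the disjoint union of a set $P$ of $5h$ vertices and the sets
\begin{gather*}
 E=\{e_j^\sigma: j\in[2h+2]\},\qquad C=\{c_l^\sigma:l\in[h]\},\qquad
 \{z_g^\sigma:g\in[h]\},\\
 \{x_1,\ldots,x_a\},\qquad \{y_1,\ldots,y_h\},
\end{gather*}
where $\sigma$ takes both values $0$ and $1$. For $l\in[h]$, fix a set
$P_l\subseteq P$ of size $5h-4l$. The independent vertices are listed in
Table~\ref{tab:graph}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Type & Vertex $v$ & Non-neighbors $D_v$ in the clique\\
\hline
seed & $s$ & $\{e_1^1\}$\\
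track & $t_i^\sigma$, \ $0\le i\le 2h$ &
 $\{e_j^\sigma:j\le i+2\}\cup\{e_j^{1-\sigma}:j\le i\}$\\
selector & $u_l^\sigma$, \ $l\in[h]$ &
 $\{e_j^\sigma:j\le 2l+2\}\cup\{e_j^{1-\sigma}:j\le 2l+1\}
 \cup P_l\cup\{c_l^\sigma\}$\\
column & $v_j$, \ $j\in[a]$ &
 $E\cup P\cup\{c_l^{W_{lj}}:l\in[h]\}\cup\{x_j\}$\\
row & $r_i$, \ $i\in[b]$ &
 $E\cup P\cup C\cup\{x_j:B_{ij}=1\}\cup\{z_g^{U_{gi}}:g\in[h]\}$\\
output & $o_g$, \ $g\in[h]$ &
 $X\setminus\{z_g^0,y_1,\ldots,y_{g-1}\}$\\
\hline
\end{tabular}
\caption{The independent vertices of $\cK_B$, with $\sigma\in\{0,1\}$. Only the
row vertices depend on $B$.}\label{tab:graph}
\end{table}

The seed, tracks and selectors produce $h$ numbers of very different
magnitudes, which serve as place values. Through the recursion~\eqref{eq:mu},
the $g$th row of $UBW^\top$ appears as a string of digits in $\mu(o_g)$. This
number can then be read from the size formula.

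\begin{theorem}\label{thm:construct}
For large $n$, the graph $\cK_B$ is a core graph with $2a+b+21h+7$ vertices and
$(a+b)^2/2+bq+O(hn)$ missing edges. The $\binom aq^{b}$ choices of $B$ give
pairwise distinct size formulas.
\end{theorem}

For a given number of vertices, we take $b=2a$ and $q=a/2$. For a given number
of missing edges, we take $b=a$ and $q\approx a/\rho^3$. These choices give the
two lower bounds in Theorem~\ref{thm:main}.

\section{Consequences for size counting}\label{sec:cons}

In this section, we compare the number of formulas with the number of core
graphs, and then ask how much of a core graph a formula needs.

Almost all labeled chordal graphs are split \citep{bender1985}, so there are
$2^{(1/4+o(1))p^2}$ chordal graphs on $p$ vertices, labeled or not. The same
estimate holds for core graphs, because adding an isolated vertex turns any
non-null chordal graph into a core graph. For missing edges, the gap between
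graphs and formulas is wider.

\begin{proposition}\label{prop:cores}
There are at least $k^{(1/2-o(1))k}$ non-isomorphic core graphs with at most
$k$ missing edges.
\end{proposition}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
 & Core graphs & Size formulas\\
\hline
At most 5 missing edges \citep{he2016} & 16 & 15\\
At most $k$ missing edges & $\ge k^{(1/2-o(1))k}$ & $\rho^{(1+o(1))k}$\\
At most $p$ vertices & $2^{(1/4+o(1))p^2}$ & $2^{(1/8+o(1))p^2}$\\
\hline
\end{tabular}
\caption{The numbers of core graphs and of their size formulas.}
\label{tab:compare}
\end{table}

Table~\ref{tab:compare} shows that the near one-to-one correspondence seen for
five missing edges does not persist. Merging equal formulas shortens the table
of \citet{he2016} from superexponential to exponential length, and no complete
table has a smaller growth rate than $\rho$. Equivalently, a summary of a core
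graph from which its formula can be recovered needs $(0.4056\ldots+o(1))k$
bits, or $(1/8+o(1))p^2$ bits, in the worst case. Our upper bounds count
profiles, so the profile is an optimal summary to first order.

The formulas for trees and $d$-trees involve only one or two numerical
statistics of the graph. For general core graphs, even a long list of
statistics is not enough.

\begin{corollary}\label{cor:stat}
Assign to every core graph with at most $p$ vertices a list of $o(p^2/\log p)$
integers, each of absolute value $p^{O(1)}$. Then there are
$2^{(1/8-o(1))p^2}$ such graphs that have the same list and the same values
$f(\cK,m)$ for all $m\le p/\log^2p$, but pairwise distinct size formulas.
\end{corollary}

For example, the list may contain the degree sequence, a clique tree with all
its clique and separator sizes, and the numbers of induced copies of all graphs
up to a fixed order.

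\section{Conclusion and discussion}\label{sec:end}

We have determined the growth rate of the number of size formulas, both in the
number of missing edges and in the number of vertices of the core graph. In
both cases, split graphs attain the rate, and the rate equals that of the
inclusion orders of separators.

The results are asymptotic and say little about small $k$. In particular, the
error terms in the upper bounds come from the regularity lemma and tend to zero
very slowly. We do not know the second-order terms, or the growth rate when the
numbers of vertices and missing edges are restricted together.

\appendix

\section{Tools from combinatorics}\label{app:tools}

We use three known results. The first is K\H{o}nig's theorem: for any maximum
matching of a bipartite graph, there is a vertex cover that consists of exactly
one end of each matching edge. The other two are as follows.

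\begin{lemma}[\citealp{erdos1945}]\label{lem:elo}
For nonzero real numbers $z_1,\ldots,z_s$, at most
$\binom{s}{\lfloor s/2\rfloor}\le 2^s\min\{1/2,s^{-1/2}\}$ subsets
$A\subseteq[s]$ have a prescribed sum $\sum_{i\in A}z_i$.
\end{lemma}

\begin{lemma}\label{lem:container}
For $\delta>0$ and sufficiently large $N$, there is a family of at most
$2^{\delta N^2}$ triangle-free graphs on $[N]$ such that every triangle-free
graph on $[N]$ has all but at most $\delta N^2$ of its edges in some member of
the family.
\end{lemma}

Lemma~\ref{lem:container} is the standard consequence of the regularity lemma
\citep{szemeredi1978} that underlies \citet{erdos1986}. Take a regular
partition into at most $M=M(\delta)$ parts, and delete the edges inside parts,
in irregular pairs and in sparse pairs. By the counting lemma, the remaining
pairs of parts form a triangle-free graph. The family consists of all blow-ups
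on $[N]$ of triangle-free graphs with $M$ vertices, where parts may be empty.
It has at most $M^N2^{M^2}$ members.

\section{Proofs of Results}

\begin{proofof}{Proposition~\ref{prop:profile}}
Adding $m$ dominating vertices adds $m$ to every number in the profile and
changes nothing else. So it suffices to show that the profile of a chordal
graph $\cG$ determines $\Size(\cG)$. We use induction on the number of
vertices. If $T$ has one node, then $\cG$ is complete and the claim is clear.
If some separator is empty, then $\Size(\cG)$ is the product of the sizes of
its two sides, and induction applies. Assume that all separators are nonempty.

For a clique $Q$, possibly empty, let $T_Q$ be the subtree of nodes $t$ with
$Q\subseteq C_t$, and let $V_Q$ be the union of these cliques. Thus $V_Q$
consists of $Q$ and its common neighbors. Let $\cG_Q$ be the subgraph induced
on $V_Q\setminus Q$. If $Q$ is maximal, then $\cG_Q$ is null. Otherwise $T_Q$,
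with the cliques $C_t\setminus Q$, is a clique tree of $\cG_Q$, and $\cG_Q$ has
$1+|\{e:S_e=Q\}|$ components.

Let $\cD$ be a moral orientation. If $Q$ is ancestral in $\cD$, then so is
$V_Q$. Indeed, a parent $u\notin Q$ of a vertex of $\cG_Q$ shares that child
with every vertex of $Q$, so $u$ is adjacent to all of $Q$.

The ancestral cliques of $\cD$ form a tree rooted at the empty set, in which
the predecessor of a clique is obtained by deleting its last vertex. The
successors of $Q$ are the sets $Q\cup\{v\}$, where $v$ is a source of $\cD$
restricted to $\cG_Q$. There is one for each component of $\cG_Q$. In any
rooted tree, the quantity ``one minus the number of successors'' sums to one.
Hence
\[
 1=|\{t:C_t\text{ is ancestral in }\cD\}|
   -|\{e:S_e\text{ is ancestral in }\cD\}|.
\]
Let $A(\cG,Q)$ be the number of moral orientations in which $Q$ is ancestral
and has a prescribed order. It does not depend on the order, because reordering
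an ancestral clique keeps an orientation moral. Summing over $\cD$ gives
\begin{equation}\label{eq:euler}
 \Size(\cG)=\sum_t|C_t|!\,A(\cG,C_t)-\sum_e|S_e|!\,A(\cG,S_e).
\end{equation}

For a tree edge $e$ with exactly one end in $T_Q$, let $\cG^e$ be the subgraph
induced on the cliques on the far side of $e$. It meets $V_Q$ in $S_e$, and its
other vertices have no neighbors outside $\cG^e$. An orientation counted by
$A(\cG,Q)$ has $V_Q$ ancestral. It therefore consists of a moral orientation of
$\cG_Q$ and, for each such $e$, a moral orientation of $\cG^e$ in which $S_e$
is ancestral and has the order already chosen. Conversely, any such choices
combine into an orientation counted by $A(\cG,Q)$. Thus
\begin{equation}\label{eq:product}
 A(\cG,Q)=\Size(\cG_Q)\prod_{e\text{ leaving }T_Q}A(\cG^e,S_e).
\end{equation}

Start with a maximal clique or separator $Q$, and apply
Equation~\eqref{eq:product} again to each factor $A(\cG^e,S_e)$, until no such
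factor remains. Every subtree that occurs can be read from the profile. For
$C_t$, it is the node $t$. For $S_e$ in $\cG$, it is formed by the edges $e'$
with $S_e\subseteq S_{e'}$. For $S_e$ in $\cG^e$, it is the part of the latter
subtree on the far side of $e$.

So $A(\cG,Q)$ is a product of sizes of graphs, each obtained by removing a
common nonempty set, of known size, from the cliques of a known subtree. These
graphs have fewer vertices than $\cG$, and each is null or has a known profile.
Induction and Equation~\eqref{eq:euler} finish the proof.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:reduce}}
We first bound the number $N$ of nodes when there are at most $k$ missing
edges. For distinct nodes $s,t$, choose $u\in C_s$ outside the next clique on
the path to $t$, and $v\in C_t$ outside the next clique on the path to $s$. The
subtrees of $u$ and $v$ are disjoint, so $uv$ is a missing edge. It determines
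$\{s,t\}$ as the ends of the shortest path between these subtrees. Hence
$\binom N2\le k$. Also, a core graph with at most $k$ missing edges has at most
$2k$ vertices.

Put $L=p$ for the first claim and $L=\lfloor\sqrt{2k}\rfloor+1$ for the second.
In both cases there are at most $L$ nodes and at most $L^2$ vertices. By
Proposition~\ref{prop:profile}, it suffices to count profiles. The tree, a
root, and all clique and separator sizes can be chosen in $2^{O(L\log L)}$
ways. It remains to record the inclusions.

Let the \emph{spine} consist of the root and all nodes with more than $\sqrt L$
descendants, where a node counts as its own descendant. The spine is a subtree.
Its lowest nodes have disjoint sets of descendants, so it is a union of at most
$\sqrt L$ paths from the root. The components of $T$ outside the spine are
called \emph{branches}, and each has at most $\sqrt L$ nodes. Let $M$ be the
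union of the cliques on the spine. For each of the $r$ nodes $t$ outside the
spine, let $S_t$ be the separator between $t$ and its parent, and put
$D_t=M\setminus S_t$. There are four kinds of inclusions.

\begin{enumerate}
\item \emph{Any separator in a spine separator.} For an edge $e$ and one of the
spine paths, the edges $e'$ of the path with $S_e\subseteq S_{e'}$ are
consecutive. They are recorded with $O(\log L)$ bits.

\item \emph{A spine separator in $S_t$.} Fix a spine path, and let $s$ be its
node nearest to $t$. For an edge $e$ of the path, $S_e\subseteq S_t$ implies
$S_e\subseteq C_s$. Consider the edges on one side of $s$, and let $e_0$ be the
one incident to $s$. For these edges, $S_e\subseteq C_s$ is equivalent to
$S_e\subseteq S_{e_0}$, which is already recorded. By the subtree property, the
separators that satisfy this condition form a chain, decreasing with the
distance from $s$. So one integer for each side tells which of them lie in
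$S_t$.

\item \emph{$S_s\subseteq S_t$ with $s,t$ in the same branch.} There are at
most $L^{3/2}$ such pairs, and we use one bit for each.

\item \emph{$S_s\subseteq S_t$ with $s,t$ in different branches.} The path from
$s$ to $t$ meets the spine, so $S_s\cap S_t\subseteq M$. Hence
$S_s\subseteq S_t$ holds if and only if $S_s\subseteq M$ and
$D_t\subseteq D_s$. The first condition takes one bit per node.
\end{enumerate}
Thus the profile is determined by $O(L^{3/2}\log L)$ bits and the inclusion
pattern of the sets $D_t$.

For each $t$ outside the spine, choose $v_t\in C_t\setminus S_t$. The node $t$
is the highest node that contains $v_t$. So the vertices $v_t$ are distinct and
lie outside $M$, which gives $r+|M|\le p$ and proves the first claim. Moreover,
$v_t$ is adjacent to no vertex of $D_t$, and to no $v_s$ with $s$ in another
branch. Therefore $r(r-\sqrt L)/2+\sum_t|D_t|\le k$. It follows that
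$r^2/2+\sum_t|D_t|\le k+L^{3/2}/2$, which proves the second claim.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:groups}}
Let $Z$ be the disjoint union of the rows and the points. Given a tuple, write
$x\succ y$ if $x,y$ are rows with $D_x\supsetneq D_y$, or if $x$ is a row and
$y$ is a point of $D_x$. This relation is transitive. Form a graph on three
copies $Z_1,Z_2,Z_3$ of $Z$ as follows. For each ordered pair $(x,y)$, include
the edges $x_1y_2$ and $x_2y_3$ if $x\succ y$, and include the edge $x_1y_3$
otherwise. By transitivity, this graph is triangle-free.

Add isolated vertices to reach $3\ell$ vertices. Apply
Lemma~\ref{lem:container} with a small $\delta>0$, and let $\cH$ be a member of
the family that contains all but $9\delta\ell^2$ of the edges. Define
\[
 \Pi=\{(x,y):x_1y_2\in\cH,\ x_2y_3\in\cH\},\qquad
 \Pi'=\{(x,y):x_1y_3\in\cH\}.
\]
Since $\cH$ is triangle-free,
\begin{equation}\label{eq:trans}
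 (x,y),(y,z)\in\Pi\quad\Longrightarrow\quad(x,z)\notin\Pi'.
\end{equation}
Call a pair $(x,y)$ \emph{exceptional} if $x\succ y$ and $(x,y)\notin\Pi$, or
if $x\not\succ y$ and $(x,y)\notin\Pi'$. At most $9\delta\ell^2$ pairs are
exceptional.

Group the tuples according to $\cH$, the exceptional pairs and the value of
$\succ$ on them, the numbers $|D_x|$, and the partition of the rows by equality
of their sets. The number of groups is at most
\[
 2^{9\delta\ell^2}(\ell+1)^{2\ell}
 \sum_{i\le9\delta\ell^2}\binom{\ell^2}{i}2^i .
\]
This is at most $2^{\eps\ell^2}$ when $\delta\le\eps/9$ is small enough and
$\ell$ is large. Within a group, the value of $\succ$ is fixed on every pair
outside $\Pi\cap\Pi'$.

Let $Y_x$ be the set of points $u$ with $(x,u)\in\Pi\cap\Pi'$. Let $\Gamma$
have an arc $x\to y$ when $(x,y)\in\Pi\cap\Pi'$ and $|D_x|>|D_y|$. Then
$F_x=D_x\setminus Y_x$ is the same throughout the group, which is property~1.
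The inclusion $D_y\subseteq D_x$ means $x\succ y$ if $|D_x|>|D_y|$, and it
means $D_x=D_y$ otherwise. This gives property~2.

The digraph $\Gamma$ is acyclic. A triangle in it would have arcs $x\to y$,
$y\to z$ and $x\to z$, contrary to~\eqref{eq:trans}. Finally, let $x\to y$ be
an arc and let $u\in Y_y$. By~\eqref{eq:trans}, $(x,u)\notin\Pi'$. So
$u\notin Y_x$, which is property~3. Also $u\in F_x$ unless $(x,u)$ is
exceptional. Summing over $x$ gives property~4.
\end{proofof}

\bigskip
The proof of Theorem~\ref{thm:patterns} needs an elementary inequality and a
bound for a single group.

\begin{lemma}\label{lem:ineq}
Let $d^+,d^-\ge0$ and $d=d^++d^-<r$. For $0\le\nu\le d^+$ and
$0\le\omega\le 5d^-/4$, we have
\[
 \frac{8\omega}{15}\le\frac{d^+-\nu}{6}+\frac{d^-(\nu+\omega)}{r-d}
 +\frac2r\Bigl(d-\frac r2\Bigr)^2 .
\]
\end{lemma}

\begin{proof}
By homogeneity, we may take $r=1$. Write $\gamma=d^-$. Both sides are affine in
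$(\nu,\omega)$, so it suffices to check the corners of the rectangle. The case
$\omega=0$ is clear. Let $\omega=5\gamma/4$.

For $\nu=0$, the claim is
\[
 \frac{5\gamma}{6}-\frac{5\gamma^2}{4(1-d)}\le\frac d6+\frac{(1-2d)^2}{2}.
\]
The maximum of the left side over $\gamma$ is $5(1-d)/36$. The right side
exceeds this by $(72d^2-61d+13)/36$, which is positive because
$61^2<4\cdot72\cdot13$.

For $\nu=d^+=d-\gamma$, the claim is
\[
 \frac{1}{1-d}\Bigl(\frac{(2-5d)\gamma}{3}-\frac{\gamma^2}{4}\Bigr)
 \le\frac{(1-2d)^2}{2}.
\]
This is clear if $d\ge2/5$. Otherwise the left side is at most
$(2-5d)^2/(9(1-d))$. The claim then follows from $0<2-5d\le(1-2d)(2-d)$ and
$2(2-d)^2\le9(1-d)$, both of which hold for $0\le d<2/5$.
\end{proof}

\begin{lemma}\label{lem:onegroup}
In a group of Lemma~\ref{lem:groups}, the tuples with $\sum_x|D_x|\le c$ have
at most $\rho^{\,c+r^2/2+\eps\ell^2}$ inclusion patterns.
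\end{lemma}

\begin{proof}
We may assume $r\ge1$. Let $d_x^+$, $d_x^-$ and $d_x$ be the out-degree,
in-degree and total degree of $x$ in $\Gamma$. Put $E_x=D_x\cap Y_x$ and
$c'=c-\sum_x|F_x|$, so that $\sum_x|E_x|\le c'$.

We describe each pattern by a binary word whose format depends only on the
group. Some positions are \emph{paid} and the others are \emph{free}. Row $x$
will put at most $|E_x|$ ones in paid positions. We have $1+1/\rho=\rho^2$ and
$\rho^5=\rho^2+\rho+1>4$. So, with $\alpha$ paid and $\beta$ free positions,
the number of words used is at most
\begin{equation}\label{eq:words}
 \rho^{c'}(1+1/\rho)^{\alpha}\,2^{\beta}\le\rho^{\,c'+2\alpha+5\beta/2}.
\end{equation}

For each row $x$, form a bipartite graph between the out-neighbors $y$ of $x$
and the points $u\in Y_x$, joining $y$ to $u$ when $u\in F_y$. Fix a maximum
matching, and let $\nu_x$ be its size. If $y$ is matched to $u$ and
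$F_y\subseteq D_x$, then $u\in E_x$.

\emph{First code.} Row $x$ records, for each out-neighbor $y$, whether
$D_y\subseteq D_x$. By property~2, this determines the pattern. The $\nu_x$
positions of the matched out-neighbors are paid. They contain at most $|E_x|$
ones, as required. Row $x$ contributes
\[
 2\nu_x+\tfrac52(d_x^+-\nu_x)
\]
to the exponent in~\eqref{eq:words}.

\emph{Second code.} For an arc $x\to y$, properties~1 and~3 give
\[
 D_y\subseteq D_x\quad\Longleftrightarrow\quad
 F_y\subseteq F_x\cup E_x\ \text{ and }\ E_y\subseteq F_x .
\]
The first condition depends only on $E_x$, and the second only on $E_y$. So it
suffices that each row settles the first condition on its outgoing arcs and the
second on its incoming arcs. Row $x$ can do so by recording $E_x$, with $|Y_x|$
paid positions.

Alternatively, row $x$ can use $d_x^-$ free positions for its incoming arcs and
$\nu_x$ paid positions for its outgoing arcs. To do this, fix a vertex cover
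with one end of each matching edge, by K\H{o}nig's theorem. For a point $u$ in
the cover, record whether $u\in E_x$. For an out-neighbor $y$ in the cover,
record whether $F_y\subseteq D_x$. Each recorded one implies that the point of
its matching edge lies in $E_x$, so there are at most $|E_x|$ ones. If an
out-neighbor $y$ is not in the cover, then all points of $F_y\cap Y_x$ are in
the cover, so the first condition is settled for $y$ as well.

Each row uses the option with the smaller exponent. It then contributes
\[
 2\nu_x+2\omega_x,\qquad\text{where}\quad
 \omega_x=\min\{|Y_x|-\nu_x,\ 5d_x^-/4\}.
\]

\emph{Averaging.} Both codes bound the number $R$ of patterns. We average the
two exponents with weights $11/15$ and $4/15$, and obtain
\begin{equation}\label{eq:average}
 \log_\rho R\le c-\sum_x|F_x|
 +\sum_x\Bigl(2d_x^+-\frac{d_x^+-\nu_x}{6}+\frac{8\omega_x}{15}\Bigr).
\end{equation}
Since the skeleton of $\Gamma$ is triangle-free, $d_x+d_y\le r$ for every arc
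$x\to y$. We use this twice. First, replacing the maximum in property~4 by an
average gives
\begin{equation}\label{eq:forced}
 \sum_x|F_x|+\eps\ell^2\ge\sum_{x\to y}\frac{|Y_y|}{d_x^+}
 \ge\sum_y\frac{d_y^-(\nu_y+\omega_y)}{r-d_y}.
\end{equation}
Second, summing over the arcs gives $\sum_xd_x^2\le r\sum_xd_x^+$. As
$\sum_xd_x=2\sum_xd_x^+$, this is equivalent to
\begin{equation}\label{eq:mantel}
 \sum_x2d_x^+\le\frac{r^2}{2}-\frac2r\sum_x\Bigl(d_x-\frac r2\Bigr)^2.
\end{equation}
Substitute \eqref{eq:forced} and \eqref{eq:mantel} into \eqref{eq:average}, and
apply Lemma~\ref{lem:ineq} to each row. The result is
$\log_\rho R\le c+r^2/2+\eps\ell^2$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:patterns}}
\emph{The bound on $I(\ell)$.} Fix $r$, put $n=\ell-r$, and consider a group of
Lemma~\ref{lem:groups}. Let $d_x$ be the total degree of $x$ in $\Gamma$. Each
row $x$ records either $D_x\cap Y_x$ or the inclusions on the $d_x$ arcs at
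$x$, whichever is shorter. This takes $\lambda_x=\min\{|Y_x|,d_x\}$ bits. It
determines the pattern, because for each arc either one end records the
inclusion or both sets are known.

Let $\lambda$ be the largest $\lambda_x$, and take a row that attains it. This
row has at least $\lambda$ neighbors. By property~3, each neighbor $y$ has
$\lambda_y\le|Y_y|\le n-\lambda$. Hence
\[
 \sum_x\lambda_x\le\lambda(n-\lambda)+(r-\lambda)\lambda
 =\lambda(\ell-2\lambda)\le\ell^2/8 .
\]
Summing over the groups and over $r$ gives
$I(\ell)\le(\ell+1)2^{(1/8+\eps)\ell^2}$ for every $\eps>0$ and all large
$\ell$.

\emph{The bound on $J(k)$.} Fix $r\le\sqrt{2k}$, put $c=k-r^2/2$, and let
$0<\delta<1/2$. Call a point \emph{heavy} if it lies in $D_x$ for at least
$\delta\sqrt k$ rows $x$. There are at most $\sqrt k/\delta$ heavy points.

If $D_y$ has a point that is not heavy, then $D_y\subseteq D_x$ holds for fewer
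than $\delta\sqrt k$ rows $x$. We list all such $y$, together with these rows
$x$. The number of possible lists is at most
\[
 \Bigl(1+\sum_{i\le\delta\sqrt k}\binom ri\Bigr)^{r}
 \le 2^{O(\delta\log(1/\delta))k}.
\]
For every other $y$, the inclusion $D_y\subseteq D_x$ is decided by the
restrictions of the sets to the heavy points. These restrictions have total
size at most $c$. Relabel the heavy points as elements of $[n]$, where
$n=\lfloor\sqrt k/\delta\rfloor$. Apply Lemmas~\ref{lem:groups}
and~\ref{lem:onegroup} with $\ell=\lceil2\sqrt k/\delta\rceil$ and
$\eps=\delta^3$. Since $\eps\ell^2=O(\delta k)$, the restrictions have at most
$\rho^k2^{O(\delta k)}$ patterns.

Summing over $r$, we get $J(k)\le\rho^k2^{O(\delta\log(1/\delta))k}$ for all
large $k$, with an absolute implied constant. Now let $\delta$ tend to zero.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:split}}
Dominating vertices can be added to $X$ without changing any $D_v$. So it
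suffices to prove Equation~\eqref{eq:split} for $m=0$. An acyclic orientation
is given by an order of $X$ and, for each independent vertex $v$, a final
segment of $N_v$ that forms the children of $v$. The middle vertex of a
v-structure must lie in $X$.

If $v$ has a child, then the last vertex of $N_v$ is a child of $v$. In a moral
orientation, all earlier vertices of $X$ must then be adjacent to $v$. Hence an
acyclic orientation is moral if and only if two conditions hold: $N_v$ is an
initial segment of $X$ whenever $v$ has a child, and no two independent
vertices have a common child.

So the independent vertices with children form a sequence $v_1,\ldots,v_j$ with
$\emptyset\subsetneq N_{v_1}\subsetneq\cdots\subsetneq N_{v_j}$. The children
of $v_i$ are a nonempty final segment of $N_{v_i}\setminus N_{v_{i-1}}$, where
$N_{v_0}=\emptyset$. Put $g_i=|N_{v_i}|-|N_{v_{i-1}}|$. For a given sequence
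with $j\ge1$, there are $|D_{v_j}|!\prod_ig_i!$ orders of $X$ and $\prod_ig_i$
choices of children. This gives $|D_{v_j}|!\prod_iw(g_i)$ orientations. By
Equation~\eqref{eq:mu}, the sequences that start with $v$ contribute
$w(|N_v|)\mu(v)$ in total; this is zero if $N_v=\emptyset$. The empty sequence
contributes $|X|!$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:weigh}}
We first show that, for large $N$ and every integer $1\le R\le N$, there is a
binary matrix with $N$ columns and $H=\lceil5N\log(2R+1)/\log N\rceil$ rows
that is injective on $\{0,\ldots,R\}^N$.

Choose the entries independently and uniformly. Let
$z\in\{-R,\ldots,R\}^N$ have $s\ge1$ nonzero entries. By Lemma~\ref{lem:elo},
$z$ lies in the kernel with probability at most $\min\{1/2,s^{-1/2}\}^H$. At
most $(2RN+1)^{\sqrt N}$ vectors have $s\le\sqrt N$. So the expected number of
nonzero $z$ in the kernel is at most
\[
 (2RN+1)^{\sqrt N}2^{-H}+(2R+1)^NN^{-H/4}
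 \le(3N^2)^{\sqrt N}2^{-5N/\log N}+3^{-N/4}<1 .
\]
This proves the claim.

Now put $Q=\lceil2^{\sqrt{\log n}}\rceil$. The claim with $(N,R)=(Q,1)$ gives a
matrix with $O(Q/\log Q)$ rows that is injective on $\{0,1\}^Q$. Let $U$ be the
block-diagonal matrix with $\lceil n/Q\rceil$ copies of it, cut down to $n$
columns. Then $U$ has $O(n/\sqrt{\log n})$ rows, $UB$ determines $B$, and the
entries of $UB$ lie in $\{0,\ldots,Q\}$. The claim with $(N,R)=(n,Q)$ gives a
matrix $W$ with $\Theta(n/\sqrt{\log n})$ rows such that $UBW^\top$ determines
each row of $UB$. Finally, add zero rows so that $U$ and $W$ have the same
number of rows.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:construct}}
The graph $\cK_B$ is split, hence chordal. The closed neighborhoods of $o_1$
and $o_2$ are disjoint, so no vertex is dominating. The clique has $a+14h+4$
vertices, and the independent set has $a+b+7h+3$ vertices.

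The number of missing edges is $\binom{a+b+7h+3}{2}+\sum_v|D_v|$. A row vertex
has $|D_v|=q+O(h)$, a column vertex has $|D_v|=O(h)$, and each of the other
$O(h)$ independent vertices has $|D_v|=O(n)$. This gives the stated counts.

It remains to recover $B$ from the size formula. We evaluate
Equation~\eqref{eq:mu} in the order of Table~\ref{tab:graph}. Say that $v'$ is
\emph{below} $v$ if $D_{v'}\subsetneq D_v$. The numbers denoted by $\alpha$ and
$\beta$, with subscripts, do not depend on $B$, and every $\beta$ is positive.

\emph{Tracks.} We have $\mu(s)=1$ and $|D_{t_i^\sigma}|=2i+2$. The tracks below
$t_i^\sigma$ are $t_j^\sigma$ for $j\le i-1$ and $t_j^{1-\sigma}$ for
$j\le i-2$. The seed is below every track except $t_0^0$, and no other vertex
is below a track. Let $\Delta_i=\mu(t_i^1)-\mu(t_i^0)$. After the common terms
cancel, we get $\Delta_0=w(1)\mu(s)=1$ and
$\Delta_i=w(2)\Delta_{i-1}=4\Delta_{i-1}$. Hence $\Delta_i=4^i$.

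\emph{Selectors.} Every selector has $|D_v|=5h+4$. The vertices below
$u_l^\sigma$ are the seed, the tracks $t_i^0$ and $t_i^1$ for $i\le 2l-1$, and
the track $t_{2l}^\sigma$. Therefore
\[
 \delta_l:=\mu(u_l^1)-\mu(u_l^0)=w(5h+2-4l)\,16^{\,l}.
\]
For $l<h$ and large $n$, it follows that
\begin{equation}\label{eq:digits}
 \delta_l/\delta_{l+1}\ge h^4/16\ge ab+1 .
\end{equation}

\emph{Columns.} All column vertices have the same $|D_v|$. The vertices below
$v_j$ are the seed, all tracks, and the selectors $u_l^{W_{lj}}$ for $l\in[h]$.
So
\[
 \mu(v_j)=\alpha_1+\beta_1\sum_lW_{lj}\delta_l .
\]

\emph{Rows.} All row sums of $B$ equal $q$, so all row vertices have the same
$|D_v|$. The vertices below $r_i$ are the seed, all tracks, all selectors, and
the columns $v_j$ with $B_{ij}=1$. Using the row sums again, we get
\[
 \mu(r_i)=\alpha_2+\beta_2\sum_jB_{ij}\,\mu(v_j)
 =\alpha_3+\beta_3\sum_l(BW^\top)_{il}\,\delta_l .
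\]

\emph{Outputs.} The vertices below $o_g$ are the seed, all tracks, all
selectors, all columns, and the rows $r_i$ with $U_{gi}=1$. No other output is
below $o_g$, because its set contains $z_g^0$. So
\begin{equation}\label{eq:output}
 \mu(o_g)=\alpha'_g+\beta'_g\sum_l(UBW^\top)_{gl}\,\delta_l .
\end{equation}

The function $w(m+i)/m!$ is a polynomial in $m$ of degree $i+1$. Hence the
functions $w(m+i)$, $i\ge0$, are linearly independent. Since $|X|$ does not
depend on $B$, Equation~\eqref{eq:split} shows that the size formula determines
$\sum_{v:\,|N_v|=i}\mu(v)$ for every $i$.

The output $o_g$ has $g\le h$ neighbors. Every other independent vertex is
adjacent to $y_1,\ldots,y_h$ and to at least $h$ of the vertices $z_g^\sigma$,
so it has more than $h$ neighbors. Thus the formula determines each $\mu(o_g)$.
The entries of $UBW^\top$ lie in $\{0,\ldots,ab\}$. By \eqref{eq:digits}, we
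have $ab\sum_{l'>l}\delta_{l'}<\delta_l$, so Equation~\eqref{eq:output}
determines these entries one after another. By Lemma~\ref{lem:weigh}, they
determine $B$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:main}}
The upper bounds follow from Lemma~\ref{lem:reduce} and
Theorem~\ref{thm:patterns}.

For the lower bound on $\Phi(p)$, apply Theorem~\ref{thm:construct} with $n=p$,
$a=2\lfloor(p-21h-7)/8\rfloor$, $b=2a$ and $q=a/2$. The graphs have at most $p$
vertices, and
\[
 \log\Phi(p)\ge2a\log\binom{a}{a/2}\ge2a\bigl(a-\log(a+1)\bigr)
 =\frac{p^2}{8}-O\Bigl(\frac{p^2}{\sqrt{\log p}}\Bigr).
\]

For the lower bound on $\Psi(k)$, put $\eta=\rho^{-3}$, so that
$1-\eta=\rho^{-2}$. Apply Theorem~\ref{thm:construct} with $a=b=n$ and
$q=\lfloor\eta n\rfloor$. The graphs have $(2+\eta)n^2+O(n^2/\sqrt{\log n})$
missing edges. We can choose $n$ so that this is at most $k$ and
$(2+\eta)n^2=k-O(k/\sqrt{\log k})$. By Stirling's formula,
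\[
 \log_\rho\binom nq
 =n\Bigl(\eta\log_\rho\frac1\eta+(1-\eta)\log_\rho\frac1{1-\eta}\Bigr)-O(\log n)
 =(2+\eta)n-O(\log n).
\]
Hence $\log_\rho\Psi(k)\ge n\log_\rho\binom nq\ge k-O(k/\sqrt{\log k})$.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:cores}}
Put $r=\lfloor\sqrt k/\log k\rfloor$, $j=\lfloor\log k\rfloor$ and
$n=\lfloor(k-\binom r2)/j\rfloor$. Take a clique on $n$ vertices and an
independent set on $r$ vertices, and join each clique vertex to all but $j$ of
the independent vertices. For large $k$, every such graph is a core graph with
$\binom r2+jn\le k$ missing edges. There are
$\binom rj^n\ge(r/j)^{jn}=k^{(1/2-o(1))k}$ choices. An isomorphism class
contains at most $(n+r)!=2^{O(k)}$ of them.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:stat}}
Choose one core graph for each of the $\Phi(p)$ formulas. There are
$2^{o(p^2)}$ possible lists. For $m\le p/\log^2p$ we have $f(\cK,m)\le(2p)!$,
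so there are $2^{O(p^2/\log p)}$ possible sequences of these values. The claim
follows from Theorem~\ref{thm:main} and the pigeonhole principle.
\end{proofof}

\end{document}
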